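# How the Demands Determine the Greedy Ratio for Weighted Multiple Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what the demands alone reveal about the greedy heuristic for weighted multiple set covering, where weights are arbitrary positive numbers and sets may be reused without limit. To each demand vector $t$ we attach an effective size $N(t)$, computable in polynomial time. For every $t$ and $d$, the worst-case ratio over instances with demands $t$ and sets of at most $d$ elements equals the harmonic number $H(\min\{d,N(t)\})$ up to an absolute additive constant. This settles, to that precision, a problem left by Yang and Leung. When set sizes are unrestricted, the ratio is bounded on a family of demand vectors exactly when their width $w$ is bounded, where $w=\max_i(t_1+\dots+t_i)/t_i$ for sorted demands. As $\nu=\min\{w,t_{\max}/t_{\min}\}$ tends to infinity, this ratio lies between $\ln w+\gamma-o(1)$ and $\ln w+\ln\ln\ln\nu+\gamma+o(1)$, where $\gamma$ is Euler's constant. Both ends are attained, the upper one by geometric progressions. Deciding whether $H(d)$ is exactly tight for given demands is NP-complete already for $d=2$.

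**Keywords:** set covering; multicovering; greedy heuristic; worst-case analysis

## 1. INTRODUCTION

We consider the weighted multiple set covering problem (WMSCP) in the form treated by Yang and Leung [17]. An instance consists of sets $P_1,\dots,P_n$ with union $\{1,\dots,m\}$, positive weights $c_1,\dots,c_n$, and positive integer demands $t=(t_1,\dots,t_m)$. The problem is

$$
\text{(WMSCP)}\qquad \min\sum_{j=1}^n c_jx_j\quad\text{subject to}\quad \sum_{j:\,i\in P_j}x_j\ge t_i\ \ \forall i,\qquad x_j\in\{0,1,2,\dots\}\ \ \forall j.
$$

Call an element *unfinished* while its demand is unmet. Each iteration of the greedy heuristic GH selects a set of least weight per unfinished element and uses it until one more element is finished. Let $R_d(t)$ be the supremum of the ratio of GH's weight to the optimal weight, over all instances with demands $t$ and sets of at most $d$ elements. Write $R(t)=R_m(t)$. It is known that $R_d(t)\le H(d)=\sum_{r=1}^d1/r$ [17].

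Our question is which demand vectors make GH reliable, whatever the sets and weights may be. In the job shop interpretation of [17], this asks what a planner can guarantee from the order quantities alone. For example, we shall see that the demands $1,2,4,\dots,2^{m-1}$ force a ratio below 2, however large the sets are. In general, GH behaves as though the instance had only $N(t)$ elements, for an explicit number $N(t)\le m$.

Throughout, we number the elements so that $t_1\le\dots\le t_m$ and write $t(A)=\sum_{i\in A}t_i$. The *width* and the *spread* of $t$ are

$$
w=\max_i\frac{t_1+\dots+t_i}{t_i}=\max_{A\ne\emptyset}\frac{t(A)}{\max_{i\in A}t_i},\qquad \Lambda=\frac{t_m}{t_1}.
$$

All constants implied by $O(\cdot)$ are absolute.

Section 2 expresses $R_d(t)$ without reference to the heuristic and shows that computing it exactly is NP-hard. Section 3 defines $N(t)$, states the main result $R_d(t)=H(\min\{d,N(t)\})+O(1)$, and proves the upper bound. Section 4 constructs matching instances. Section 5 finds the asymptotic range of $R(t)$ in terms of width and spread, and Section 6 concludes.

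## 2. CASES IN WHICH THE HARMONIC BOUND IS EXACT

Chvátal's analysis [5], adapted to WMSCP in [17], charges the weight of the greedy solution to the elements. We first show that this charging loses nothing when $t$ is fixed. Treating the constraints of such an analysis as an optimization problem is the factor-revealing approach of Jain et al. [7].

A *decomposition* of $t$ is a list $S_1,S_2,\dots$ of nonempty sets in which each $i$ occurs exactly $t_i$ times. For a vector $y\ge0$ of element *prices*, let

$$
\kappa_y(S)=\max_{1\le r\le|S|}\ r\cdot(\text{the $r$th largest price in }S).
$$

**LEMMA 1:** Under any tie-breaking rule,

$$
R_d(t)=\max\frac{\sum_i t_iy_i}{\sum_\ell\kappa_y(S_\ell)},
$$

where the maximum is over nonzero $y\ge0$ and decompositions into sets of at most $d$ elements.

**PROOF:** There are finitely many decompositions, and the quotient is continuous and invariant under scaling of $y$. So the maximum exists.

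Run GH on an instance. The weight per unfinished element of the selected set never decreases from one iteration to the next. Let $y_i$ be its value in the iteration that finishes $i$. Then GH's weight is at most $\sum_it_iy_i$.

Take any $r$ elements of $P_j$. At the start of the first iteration that finishes one of them, all $r$ are unfinished, so one of them has price at most $c_j/r$. Hence $\kappa_y(S)\le c_j$ for every nonempty $S\subseteq P_j$. Deleting surplus occurrences from an optimal cover therefore gives a decomposition for which $\sum_\ell\kappa_y(S_\ell)$ is at most the optimal weight. This proves "$\le$".

Conversely, fix a decomposition and prices, which by continuity we may take to be positive. Form an instance from all singletons $\{i\}$, with weights $(1-\delta)y_i$, and all $S_\ell$ having at least two elements, with weights $\kappa_y(S_\ell)$. If such an $S_\ell$ has $r$ unfinished elements, its weight is at least $r$ times the smallest of their prices. So GH selects only singletons and pays $(1-\delta)\sum_it_iy_i$. The optimal weight is at most $\sum_\ell\kappa_y(S_\ell)$. Let $\delta\to0$. □

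Yang and Leung left open whether $H(d)$ is tight for a given demand vector. The answer turns out to be arithmetic. The coloring used below is a known one; see Caicedo, Chartier, and Pach [2, Theorem 1.1].

**THEOREM 1:** Suppose that $d+1$ is prime. Then $R_d(t)=H(d)$ if and only if there are $d$ pairwise disjoint nonempty sets of elements with equal total demands. In particular, deciding whether $R_2(t)=3/2$, for $t$ written in binary, is NP-complete.

**PROOF:** Suppose that disjoint sets $A_1,\dots,A_d$ each have total demand $X>0$. Their demands can be met exactly by $X$ sets, each with one element from every $A_r$. Give price $1/r$ to the elements of $A_r$. Give price 0 to all other elements and cover them by singletons. The quotient in Lemma 1 is $H(d)$.

For the converse, note that $\sum_{i\in S}y_i\le H(d)\kappa_y(S)$ whenever $|S|\le d$. If the maximum in Lemma 1 equals $H(d)$, then in a maximizer every set with $\kappa_y(S_\ell)=c>0$ has exactly the prices $c,c/2,\dots,c/d$.

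Let $\Gamma$ be the multiplicative group generated by $1,\dots,d$. Choose a representative $\alpha$ of each coset of $\Gamma$ in the positive reals. For $g\in\Gamma$, color $\alpha g$ by the nonzero residue of $g$ modulo $d+1$. The numbers $c,c/2,\dots,c/d$ then receive each of the $d$ colors once. So the elements whose prices have any one color have total demand equal to the number of sets with $\kappa_y(S_\ell)>0$.

For $d=2$, the condition is the equal-subset-sum problem, which Woeginger and Yu [16] proved NP-complete. □

## 3. GENERAL DEMANDS AND THE EFFECTIVE SIZE

The harmonic bound for set covering is due to Johnson [8], Lovász [9], and Chvátal [5]. Dobson [6] and Rajagopalan and Vazirani [13] extended it to multiple coverage. For unit weights and unit demands, Slavík [15] determined the greedy ratio up to an additive constant. Berman, DasGupta, and Sontag [1] showed that the ratio remains logarithmic under large equal demands.

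For a prescribed vector of unequal demands, the best bounds we know of are those of [17]. With $t_{[i]}$ denoting the $i$th largest demand, they read

$$
\sum_{i=1}^m\frac{t_{[i]}}{i\,t_{[1]}}\le R(t)\le H(m).
$$

Either side can be off by a factor of order $\ln m$. Our results show this for the left side at $(1,\dots,1,m)$ and for the right side at $(1,2,4,\dots,2^{m-1})$.

For $s>0$, let $\sigma_k(s)$ be the $k$th smallest of the demands that are at least $s$, counted with multiplicity. Put $\sigma_k(s)=\infty$ if there are fewer than $k$ of them. Define

$$
\Phi_k=\max_{a>0}\int_a^{ka}\frac{ds}{\sigma_k(s)}.
$$

The *effective size* $N=N(t)$ is the largest $k$ with $\Phi_k\ge1/2$, or 1 if there is no such $k$.

The integral is piecewise linear in $a$, with breakpoints among the numbers $t_i$ and $t_i/k$. Also, $\Phi_k=0$ for $k>m$. Hence $N\le m$, and $N$ is computable in polynomial time. Equal demands give $\Phi_k=1-1/k$ for $k\le m$, so that $N=m$.

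**THEOREM 2:** For every $t$ and every $d\ge1$, we have $w\le8N$ and

$$
R_d(t)=H(\min\{d,N\})+O\!\left(\sqrt{w/N}\right).
$$

Thus the error is always bounded, and it tends to zero as $w/N\to0$. The proof occupies this section and the next. We begin with some properties of the parameters.

**LEMMA 2:**

(a) For every set $A$ of elements and every $J\ge0$,
$$\sum_{i\in A}\min\{t_i,J\}\le\int_0^{t(A)}\min\{1,wJ/u\}\,du.$$

(b) For $0<a\le a'$, at most $w(1+\ln(a'/a))$ demands lie in $[a,a']$. Consequently, $\sigma_k(s)\ge e^{k/w-1}s$ and $\sigma_{k+l}(s)\ge e^{l/w-1}\sigma_k(s)$.

(c) If $k\ge3$, then $s/\sigma_k(s)\le\frac32\Phi_k$ for all $s>0$.

(d) We have $w\le8N$. If $N\ge2$, then $N/w\le1+\ln(2\min\{\ln N,\,1+\ln\Lambda\})$.

(e) Suppose that $B\neq\emptyset$ and $t(B)\ge h\max_{i\in B}t_i$, where $h\ge1$. Then some $F\subseteq B$, with demands $u_1\ge u_2\ge\cdots$, satisfies $t(F)\ge hu_1$ and $u_r\ge u_1(1-(r-1)/h)$ for $1\le r\le h$.

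**PROOF:** (a) List the demands of $A$ in nondecreasing order and represent them by consecutive intervals starting at 0. The interval of length $t_i$ ends at or before $wt_i$. On it the integrand is therefore at least $\min\{1,J/t_i\}$.

(b) Apply (a) with $J=a$ to the elements whose demands lie in $[a,a']$. Their total demand is at most $wa'$.

(c) Since $\sigma_k$ is nondecreasing, integration over $[s/k,s]$ gives $\Phi_k\ge(1-1/k)s/\sigma_k(s)$.

(d) Take $k=\max\{3,N+1\}$, so that $\Phi_k<1/2$. By (c), $t_{i+k-1}\ge\sigma_k(t_i)\ge\frac43t_i$ whenever $i+k-1\le m$. Summing a geometric series gives $w\le4(k-1)\le8N$.

By (b), $1/\sigma_N(s)\le e^{1-N/w}/\max\{s,t_1\}$, and $1/\sigma_N(s)=0$ for $s>t_m$. For $N\ge2$ it follows that
$$\tfrac12\le\Phi_N\le e^{1-N/w}\min\{\ln N,\,1+\ln\Lambda\}.$$

(e) Choose a nonempty $F\subseteq B$ that maximizes $h'=t(F)/\max_{i\in F}t_i$. Then $|F|\ge h'\ge h$, and
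$$h'u_r\ge u_r+u_{r+1}+\cdots\ge(h'-r+1)u_1.\qquad\square$$

The next theorem gives three explicit guarantees. Only the third is needed for Theorem 2, but the first two have better constants.

**THEOREM 3:** Every demand vector satisfies the following.

(i) $R(t)\le w$.

(ii) $R(t)\le H(\lceil wL\rceil)/(1-e^{-L})$ for every $L>0$.

(iii) $R(t)\le H(k)+22\Phi_k+16w/k$ for every $k\ge3$ with $\Phi_k\le1/2$.

**PROOF:** Fix prices and a decomposition as in Lemma 1. Write $\kappa_\ell=\kappa_y(S_\ell)$ and $C=\sum_\ell\kappa_\ell$. We ignore the sets with $\kappa_\ell=0$, which contain no element of positive price. For $\lambda>0$, let

$$
A(\lambda)=\{i:y_i\ge\lambda\},\qquad M(\lambda)=t(A(\lambda)).
$$

Then $\sum_it_iy_i=\int_0^\infty M\,d\lambda$ and $|S_\ell\cap A(\lambda)|\le\lfloor\kappa_\ell/\lambda\rfloor$.

Every set containing an element of $A(\lambda)$ has $\kappa_\ell\ge\lambda$. Applying this to an element of largest demand gives $M(\lambda)\le w\,|\{\ell:\kappa_\ell\ge\lambda\}|$. Integration proves (i).

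For a positive integer $k$, put

$$
J(\lambda)=|\{\ell:\kappa_\ell\ge k\lambda\}|,\qquad E(\lambda)=\sum_\ell\min\{k,\lfloor\kappa_\ell/\lambda\rfloor\}.
$$

Note that $\int_0^\infty E\,d\lambda=H(k)C$. An element $i$ occurs at most $\min\{t_i,J\}$ times in the sets counted by $J$. The remaining sets contain at most $E-kJ$ occurrences of elements of $A(\lambda)$. This count, familiar from the Gale–Ryser condition, yields

$$
M\le E-kJ+\sum_{i\in A(\lambda)}\min\{t_i,J\}. \tag{1}
$$

By Lemma 2(a), the last sum is at most

$$
\int_0^M\min\{1,wJ/u\}\,du=\int_0^1\min\{M,wJ/v\}\,dv\le e^{-L}M+wLJ.
$$

With $k=\lceil wL\rceil$, we obtain $(1-e^{-L})M\le E$, which proves (ii).

For (iii), we majorize $J$ by a function that varies at a controlled rate:

$$
s(\lambda)=\sum_\ell\min\left\{\Big(\frac{\kappa_\ell}{k\lambda}\Big)^{1/2},\Big(\frac{\kappa_\ell}{k\lambda}\Big)^{3/2}\right\}.
$$

This function is continuous and strictly decreasing. It satisfies

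$$
s\ge J,\qquad \int_0^\infty s\,d\lambda=\frac{4C}{k},\qquad \frac12\le-\frac{\lambda s'(\lambda)}{s(\lambda)}\le\frac32, \tag{2}
$$

the last outside finitely many points. Put $\theta(\lambda)=s(\lambda)/\sigma_k(s(\lambda))$. Lemma 2(c) gives $\theta\le\frac32\Phi_k\le\frac34$.

Split the sum in (1) into three parts.

- The elements with $t_i<s$ contribute at most $ws$.
- Fewer than $k$ elements have $s\le t_i<\sigma_k(s)$, and they contribute at most $kJ$.
- Every other element has $J\le s\le\theta t_i$, so these contribute at most $\theta M$.

Hence $(1-\theta)M\le E+ws$, and so

$$
M\le E+4\theta E+4ws. \tag{3}
$$

As $\lambda$ runs through $[\kappa_\ell/k,\kappa_\ell]$, by (2) the value $s(\lambda)$ runs through an interval $I$ whose endpoints have ratio at most $k^{3/2}$. Two intervals of the form $[a,ka]$ cover $I$. Changing variables and using (2) again, we get

$$
\int_{\kappa_\ell/k}^{\kappa_\ell}\theta(\lambda)\frac{d\lambda}{\lambda}\le2\int_I\frac{ds}{\sigma_k(s)}\le4\Phi_k.
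$$

Therefore

$$
\int_0^\infty\theta E\,d\lambda\le\sum_\ell\left(\int_0^{\kappa_\ell/k}k\theta\,d\lambda+\kappa_\ell\int_{\kappa_\ell/k}^{\kappa_\ell}\theta\,\frac{d\lambda}{\lambda}\right)\le\frac{11}{2}\Phi_kC.
$$

Integrating (3) proves (iii). □

From now on, write

$$
\epsilon=\sqrt{w/N},\qquad b=\lceil\epsilon N\rceil .
$$

We have $\epsilon\le\sqrt8$ and $\epsilon N=\sqrt{wN}\ge1$. Hence $b\le2\epsilon N$ and $b\le3N$.

**PROOF OF THE UPPER BOUND IN THEOREM 2:** Take $k=N+1+b$. Then $3\le k\le(N+1)^3$, and both $\Phi_k$ and $\Phi_{N+1}$ are below $1/2$. Three intervals of ratio $N+1$ cover an interval of ratio $k$. So Lemma 2(b) gives

$$
\Phi_k\le3e^{1-b/w}\Phi_{N+1}\le\tfrac32e^{1-1/\epsilon}=O(\epsilon).
$$

Moreover, $w/k\le\epsilon^2=O(\epsilon)$ and $H(k)-H(N)\le(1+b)/N\le3\epsilon$. Theorem 3(iii) yields $R_d(t)\le H(N)+O(\epsilon)$, and we also have $R_d(t)\le H(d)$. □

## 4. WORST-CASE INSTANCES

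By Lemma 1, it suffices to construct prices and a decomposition. We build them from *classes*.

A class with parameters $(X,Z,D)$ consists of $X$ initially empty sets, each with slots numbered $1,\dots,D$. A slot holds at most one element. The slots numbered $r$ form *row* $r$. They have *position* $rZ$ and *capacity* $1/(rZ)$. We order the slots row by row, taking the sets in the same order in every row. Any $X$ consecutive slots then belong to different sets, as in McNaughton's wrap-around rule [10].

To *place* element $i$ means to put it into $t_i$ free slots belonging to different sets, and to give it a price not exceeding the capacity of any of these slots. Elements that are never placed receive price 0 and are covered by singletons. Empty sets are discarded.

Among any $r$ elements of a set, one occupies a slot numbered at least $r$. So each set of the class has $\kappa_y\le1/Z$. If we use classes $(X_q,Z_q,D)$ with $D\le d$, it follows that

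$$
R_d(t)\ge\frac{\sum_it_iy_i}{\sum_qX_q/Z_q}. \tag{4}
$$

A single class gives the following refinement of the harmonic examples in [5, 17].

**THEOREM 4:** For every $t$ and $d\ge1$,
$$R_d(t)\ge H(\min\{d,\lfloor w\rfloor\})-\sqrt{2/w}.$$

**PROOF:** Apply Lemma 2(e), with $h=w$, to a set attaining the width. Let $F$ and $u_1\ge u_2\ge\cdots$ be the result. Use one class with $X=u_1$, $Z=1$, and $D=\min\{d,\lfloor w\rfloor\}$.

Place the elements of $F$ in this order into consecutive slots, stopping when one does not fit. Give price $1/r$ to an element whose last slot is in row $r$. Since $t(F)\ge DX$, fewer than $X$ slots stay empty.

Let $e_r$ count the slots of row $r$ that do not hold an element of price $1/r$. For $r<D$ these slots hold an element of price $1/(r+1)$, and for $r=D$ they are empty. The first $r$ elements end within the first $r$ rows, so $e_r\le rX-(u_1+\dots+u_r)$. Thus $e_r\le Xf(r)$, where

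$$
f(r)=\min\{1,\ r(r-1)/(2w)\}.
$$

Since $f$ is nondecreasing, with $g=\lfloor\sqrt{2w}\rfloor$ we have

$$
H(D)-\frac1X\sum_it_iy_i\le\sum_{r<D}\frac{f(r)}{r(r+1)}+\frac{f(D)}D\le\sum_{r\ge1}\frac{f(r)}{r(r+1)}\le\frac g{2w}+\frac1{g+1}\le\sqrt{\frac2w}.
$$

Now apply (4). □

When $N$ is much larger than $w$, we must fill far more than $w$ rows. This requires elements whose demands exceed the number of sets in the class. We shall put their surplus occurrences into classes with more numerous and cheaper sets, in slots of almost the same capacity.

The next lemma supplies the elements. Its proof uses only averaging and Lemma 2, and is given in the Appendix.

**LEMMA 3:** If $\epsilon$ is below a sufficiently small absolute constant, then there are

- an integer $\mu\ge\lfloor1/(10\epsilon)\rfloor$ with $8^\mu\le N^{1/8}$,
- positive integers $X_q\le Z_q$ for $q=1,\dots,Q$, and
- pairwise disjoint sets of elements $F_1,G_1,\dots,F_Q,G_Q$,

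for which the following hold with $h=\lfloor2^{-\mu-3}N\rfloor$.

(A) We have $X_{q+1}\ge8^\mu Z_q$ for $q<Q$, $\ Z_Q\le N^{1/8}Z_1$, and $\sum_qX_q/Z_q\ge4^\mu$.

(B) The largest demand in $F_q$ is $X_q$, and $t(F_q)\ge hX_q$. For $r\le h$, the $r$th largest demand in $F_q$ is at least $X_q(1-(r-1)/h)$.

(C) The set $G_q$ has $N-2b$ elements, all with demands in $[X_q,Z_q]$.

**PROOF OF THE LOWER BOUND IN THEOREM 2:** Let $\epsilon_0>0$ be a sufficiently small absolute constant. If $\epsilon\ge\epsilon_0$, then $N=O(w)$. Theorem 4 then gives the claim with error $O(1)$, which in this case is $O(\epsilon)$.

Assume that $\epsilon<\epsilon_0$. Then $N\ge\epsilon^{-2}$ is large, and Lemma 2(d) gives $\epsilon^{-2}\le1+\ln(2\ln N)$. In particular,

$$
w\ge\sqrt N,\qquad N^{-1/4}\ln N=O(\epsilon). \tag{5}
$$

If $d\le w$, Theorem 4 and (5) suffice. So assume that $d>w$, and apply Lemma 3. Put

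$$
D=\min\{d,N-2b\},\qquad r_0=\lceil\sqrt N\rceil,\qquad v_q=X_q/Z_q\le1,\qquad V=\sum_qv_q .
$$

By (B), $h\le w<d$, and by definition $h\le N/8<N-2b$. Also, $h\ge2^{-\mu-4}N\ge N^{0.9}$, since $2^\mu\le N^{1/24}$. Hence $r_0<h<D$.

Create the classes $(X_q,Z_q,D)$ for $q=1,\dots,Q$. The total capacity of their slots is $VH(D)$. Call row $r$ a *top* row if $r\le r_0$, a *middle* row if $r_0<r\le h$, and a *deep* row if $r>h$.

Let $\beta=1+N^{-1/4}$, and divide the positions into *bands* $(\beta^{g-1},\beta^g]$. An element placed in middle or deep rows will have all its slots in a single band. It then receives the price $\beta^{-g}$, which lies between $1/\beta$ times and 1 times the capacity of each of its slots.

*Step 1: top rows.* For $r\le r_0$, place the element of $F_q$ with the $r$th largest demand in row $r$ of class $q$, at price $1/(rZ_q)$.

*Step 2: deep rows.* Call class $q$ *supported* if $\sum_{p>q}v_p\ge4$. The deep rows of unsupported classes stay empty. To each deep row of a supported class $q$, assign a different element of $G_q$ and put it in all $X_q$ slots of that row. At most $Z_q$ occurrences of the element remain to be placed.

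Consider a band containing a deep row of any class $q$. The band lies within $(hZ_q/2,\,2NZ_q]$. For every $p>q$, (A) gives

$$
r_0Z_p\le r_0N^{1/8}Z_q\le hZ_q/2,\qquad hZ_p\ge2^{-\mu-4}N\,8^\mu Z_q\ge2NZ_q.
$$

So the band lies within $(r_0Z_p,hZ_p]$, and every multiple of $Z_p$ in it is the position of a middle row of class $p$. In particular, no band contains deep rows of two different classes. The length $\Delta$ of the band satisfies

$$
\Delta\ge N^{-1/4}r_0Z_p\ge Z_p\ge Z_q\qquad(p>q).
$$

Now suppose that $q$ is supported. The band contains at most $\Delta/Z_q+1\le2\Delta/Z_q$ deep rows of class $q$. Their elements therefore have at most $2\Delta$ remaining occurrences. The number of middle slots of later classes in the band is at least

$$
\sum_{p>q}X_p\lfloor\Delta/Z_p\rfloor\ge\frac\Delta2\sum_{p>q}v_p\ge2\Delta.
$$

List these slots class by class, each class in its own order. Give each element in turn as many consecutive slots as it still needs. A run has length at most $Z_q\le X_p$ for every $p>q$, so no element enters a set twice. All the assigned elements are now placed.

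*Step 3: middle rows.* For each class $p$ and each band, the free middle slots are consecutive. Continue to fill them with unused elements of $F_p$ until fewer than $X_p$ remain free. These elements have demands at most $X_p$, so each placement is valid. The supply cannot run out prematurely, because elements of $F_p$ occupy only the first $h$ rows of class $p$, and these rows have $hX_p\le t(F_p)$ slots.

*Step 4: the loss.* The difference $VH(D)-\sum_it_iy_i$ has four sources.

1. By (B), top row $r$ of class $q$ has at most $X_q(r-1)/h$ empty slots, of total capacity at most $v_q/h$. All top rows together lose at most $Vr_0/h=O(VN^{-0.4})$.

2. In each band, the empty middle slots of class $p$ have total capacity at most $v_p/r_0$. A class meets $O(N^{1/4}\ln N)$ bands, so the total loss is $O(VN^{-1/4}\ln N)$.

3. Rounding the prices down to $\beta^{-g}$ loses at most $N^{-1/4}VH(D)$.

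4. The unsupported classes form a final segment of $1,\dots,Q$ on which $\sum v_q<5$. Their deep rows have total capacity at most $5\ln(N/h)=O(\mu)$. Since $V\ge4^\mu$ and $\mu\ge\lfloor1/(10\epsilon)\rfloor$, this is $O(\epsilon V)$.

By (4) and (5), $R_d(t)\ge H(D)-O(\epsilon)$. Finally,
$$H(\min\{d,N\})-H(D)\le\frac{2b}{N-2b}=O(\epsilon).\qquad\square$$

## 5. ASYMPTOTIC BEHAVIOR OF THE RATIO

Theorems 3(i) and 4 answer the qualitative form of our question: $R(t)$ is bounded on a family of demand vectors if and only if $w$ is. Equivalently, the number of demands in an interval $[s,2s]$ must be uniformly bounded. Indeed, Lemma 2(b) bounds this number by $(1+\ln2)w$, and if it never exceeds $K$, then $w\le2K$.

One might expect that $R(t)=\ln w+O(1)$ in general. This is false, and Theorem 2 identifies the largest possible discrepancy.

**THEOREM 5:** Along any sequence of demand vectors for which $\nu=\min\{w,\Lambda\}\to\infty$,

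$$
\ln w+\gamma-o(1)\ \le\ R(t)\ \le\ \ln w+\ln\ln\ln\nu+\gamma+o(1).
$$

The left bound is an equality, up to $o(1)$, if the vectors have the form $(1,\dots,1,\Lambda)$. The right bound is an equality, up to $o(1)$, if they are geometric progressions.

**PROOF:** The left bound follows from Theorem 4. For $t=(1,\dots,1,\Lambda)$ we have $m-1\le w\le m$, so $R(t)\le H(m)=\ln w+\gamma+o(1)$.

By Lemma 2(d), $N\to\infty$ and eventually $N\le w^2$. A second application of that lemma gives

$$
N/w\le1+\ln(4\ln\nu)\le\ln\ln\nu+3.
$$

If $N/w\le\sqrt{\ln\ln\nu}$, Theorem 2 gives $R(t)\le\ln w+\frac12\ln\ln\ln\nu+O(1)$. Otherwise, it gives $R(t)=\ln N+\gamma+o(1)$. The right bound follows in both cases.

Now let $t_i=t_1\rho^{i-1}$ with $\rho>1$. Then $w=(1-\rho^{-m})/(1-\rho^{-1})$. Since $w,\Lambda\to\infty$, we have $\rho\to1$ and $w\sim1/\ln\rho$. Put

$$
k=\left\lfloor\frac{\ln\ln\nu}{\ln\rho}\right\rfloor\sim w\ln\ln\nu .
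$$

Then $\rho^k\le\ln\nu$, and eventually $k\ge\sqrt\nu$. For $t_1\le s\le t_1\sqrt\nu$, the interval $[s,s\rho^k]$ lies in $[t_1,t_m]$ and contains at least $k$ demands. Thus $\sigma_k(s)\le s\ln\nu$ on this range, and

$$
\Phi_k\ge\int_{t_1}^{t_1\sqrt\nu}\frac{ds}{s\ln\nu}=\frac12.
$$

Hence $N\ge k$. So $N\sim w\ln\ln\nu$, and Theorem 2 completes the proof. □

For a concrete example, take $t_i=(g+1)^{i-1}g^{m-i}$ with $m=g^2$. As the integer $g$ grows,

$$
R(t)=\ln g+\ln\ln\ln g+\gamma+o(1).
$$

## 6. CONCLUDING REMARKS

We have determined the worst-case ratio of GH, up to an absolute additive constant, for every demand vector and every limit on set size. We have not optimized the constant. By Theorem 1, no exact formula for $R_d(t)$ can be evaluated in polynomial time unless P = NP. We do not know whether the additive error can be made arbitrarily small in polynomial time.

Earlier demand-sensitive guarantees known to us concern other algorithms. Naszódi and Polyanskii [11] modify the greedy rule to benefit from a large common demand. The rounding methods of Chen, Harris, and Srinivasan [4] and Chekuri and Quanrud [3] benefit from a large minimum demand. Prolubnikov [12] refines Chvátal's bound using a run of the heuristic on the given instance. The bounds here depend only on $d$ and the proportions among the demands.

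The unlimited reuse of sets in [17] is essential. Suppose instead that each set may be selected only once and that parallel copies are allowed, as in [14]. Add $t_i-1$ copies of $\{i\}$ of negligible weight to Chvátal's example, for every $i$. The greedy heuristic takes these copies first and is left with unit demands. In that model, every demand vector therefore admits ratios arbitrarily close to $H(m)$.

## APPENDIX

**PROOF OF LEMMA 3:** Since $N\ge\epsilon^{-2}$ is large, $\Phi_N\ge1/2$. Split a maximizing interval into eight parts of equal ratio. One part $W=[a,aN^{1/8}]$ satisfies $\int_Wds/\sigma_N(s)\ge1/16$.

Put $t_0=0$ and $t_i=\infty$ for $i>m$. If $s\in(t_{(q-1)b},t_{qb}]$, then $\sigma_N(s)\ge t_{(q-1)b+N}$. Call $q\ge1$ *relevant* if this interval meets $W$ and $(q-1)b+N\le m$. For relevant $q$, define the *segment*

$$
I_q=\{qb,\ qb+1,\ \dots,\ (q-1)b+N\}.
$$

It has $N-b+1$ elements. Let $a_q$ and $Z_q$ be its smallest and largest demands. The $q$th interval contributes at most $a_q/Z_q$ to the integral over $W$, and irrelevant $q$ contribute nothing. So $\sum a_q/Z_q\ge1/16$ over the relevant $q$.

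Keep one residue class of $q$ modulo $\lceil1/\epsilon\rceil$ on which this sum is at least $\epsilon/32$. If $q<q'$ are both kept, then $(q-1)b+N\le(q'-1)b$. Hence their segments are disjoint, and

$$
a\le a_q\le Z_q\le t_{(q'-1)b}<aN^{1/8}.
$$

Discard the last kept segment. By Lemma 2(b), its term is at most $e^{1-1/(2\epsilon^2)}\le\epsilon/64$. We are left with disjoint segments whose demands all lie in $W$, and for which

$$
\sum_q a_q/Z_q\ge\epsilon/64. \tag{6}
$$

Define the *level* of $i\in I_q$ to be $\lfloor\log_8(t_i/a_q)\rfloor$, and put $\mu_0=\lfloor1/(10\epsilon)\rfloor$. For small $\epsilon$,

$$
\sum_{\mu\ge\mu_0}2^{-\mu}<\epsilon/64. \tag{7}
$$

By Lemma 2(b), at most $w(1+\mu_0\ln8)\le\epsilon N/2$ elements of $I_q$ have level below $\mu_0$. So at least $\epsilon N/2$ of its first $b$ elements have level at least $\mu_0$. By (7), some level $\mu\ge\mu_0$ contains at least $2^{-\mu}N$ of these first $b$ elements. Choose one such level and call it the *type* of $I_q$. Let $B_q$ consist of those of the first $b$ elements that have this level.

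By (6) and (7), there is a $\mu\ge\mu_0$ for which the segments of type $\mu$ satisfy $\sum a_q/Z_q\ge2^{-\mu}$. Keep only these, and renumber them $1,\dots,Q$ in increasing order. Their demands lie in $W$, so $8^\mu\le N^{1/8}$ and $h\ge1$.

The demands in $B_q$ are within a factor 8 of each other, so $t(B_q)\ge h\max_{i\in B_q}t_i$. Lemma 2(e) provides a set $F_q\subseteq B_q$ satisfying (B), where $X_q$ is its largest demand. Note that $X_q\ge8^\mu a_q$.

Let $G_q$ consist of the last $N-2b$ elements of $I_q$. They come after the first $b$ elements, so $G_q$ is disjoint from $F_q$ and (C) holds. Finally,

$$
X_{q+1}\ge8^\mu a_{q+1}\ge8^\mu Z_q,\qquad \sum_q\frac{X_q}{Z_q}\ge8^\mu2^{-\mu}=4^\mu,
$$

and $Z_1,Z_Q\in W$. This proves (A). □

## REFERENCES

[1] P. Berman, B. DasGupta, and E. Sontag, Randomized approximation algorithms for set multicover problems with applications to reverse engineering of protein and gene networks, Proc APPROX-RANDOM (2004), 39–50.

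[2] A.E. Caicedo, T.A.C. Chartier, and P.P. Pach, Coloring the $n$-smooth numbers with $n$ colors, arXiv:1902.00446.

[3] C. Chekuri and K. Quanrud, On approximating (sparse) covering integer programs, arXiv:1807.11538.

[4] A. Chen, D.G. Harris, and A. Srinivasan, Partial resampling to approximate covering integer programs, arXiv:1507.07402.

[5] V. Chvátal, A greedy heuristic for the set-covering problem, Math Oper Res 4 (1979), 233–235.

[6] G. Dobson, Worst-case analysis of greedy heuristics for integer programming with nonnegative data, Math Oper Res 7 (1982), 515–531.

[7] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V.V. Vazirani, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, J ACM 50 (2003), 795–824.

[8] D.S. Johnson, Approximation algorithms for combinatorial problems, J Comput System Sci 9 (1974), 256–278.

[9] L. Lovász, On the ratio of optimal integral and fractional covers, Discrete Math 13 (1975), 383–390.

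[10] R. McNaughton, Scheduling with deadlines and loss functions, Management Sci 6 (1959), 1–12.

[11] M. Naszódi and A. Polyanskii, Approximating set multi-covers, arXiv:1608.01292.

[12] A. Prolubnikov, An estimation of the greedy algorithm's accuracy for a set cover problem instance, arXiv:1811.04037.

[13] S. Rajagopalan and V.V. Vazirani, Primal-dual RNC approximation algorithms for set cover and covering integer programs, SIAM J Comput 28 (1998), 525–540.

[14] N. Shahbazi, A. Esmailpour, and S. Sintos, Weighted set multi-cover on bounded universe and applications in package recommendation, arXiv:2603.12528.

[15] P. Slavík, A tight analysis of the greedy algorithm for set cover, Proc 28th ACM Symp Theory Comput (1996), 435–441.

[16] G.J. Woeginger and Z. Yu, On the equal-subset-sum problem, Inform Process Lett 42 (1992), 299–302.

[17] J. Yang and J.Y-T. Leung, A generalization of the weighted set covering problem, Naval Res Logist 52 (2005), 142–149.
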